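# Time-optimal decompositions in $SU(2)$ via centroids of circular arcs.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X,Y\in su_2$ be linearly independent. Billig determined the structure of the cheapest ways of writing an element of $SU_2$ as a product of exponentials $\exp(tX)$, $\exp(tY)$ with $t>0$, the cost being a weighted sum of the times. To attain the infimum, one further control in the cone spanned by $X$ and $Y$ may be needed. We give a short finite-dimensional proof of this result. Both the existence and the form of an optimal product come from the fact that the centroid of a circular arc does not lie on its chord.

## 0. Introduction.

An operation on one qubit is an element of $SU_2$. If a device can only switch between two Hamiltonians, then the operation $g$ has to be carried out as a product
$$g=\exp(t_1C_1)\cdots\exp(t_nC_n),\qquad C_r\in\{X,Y\},\quad t_r>0, \tag{0.1}$$
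where $X,Y\in su_2$ are fixed and linearly independent. We normalize $X$ and $Y$ to unit length and account for their speeds by charging $t$ for $\exp(tX)$ and $\kappa t$ for $\exp(tY)$, where $0\le\kappa\le1$. The problem is to make the total cost as small as possible.

Billig [2] showed that the infimum is attained on a product of one of two kinds. The first is a product (0.1) whose middle times repeat with period two and obey an explicit relation. The second has three factors, the middle one generated by a certain combination $W$ of $X$ and $Y$. His main result is Theorem 2.8 of [2], and Theorems 2.11–2.13 there treat the remaining values of the parameters. We prove a single statement, Theorem 2.2, and read off all four theorems in Corollary 2.3. As in [2], when $\kappa=0$ we choose the sign of $Y$ so that $(X,Y)\le0$.

Two methods have been used for such problems. The proof in [2] evaluates $4\times4$ determinants to relate the middle times, expands an identity between triple products to bound them, and obtains $W$ as a limit of products of increasing length. Aiello et al. [1] develop this method and find further restrictions, which we do not consider. The other method starts from an existence theorem for measurable controls, applies the Pontryagin maximum principle, and then examines normal, abnormal and singular extremals and rules out accumulation of switchings. See Boscain and Chitour [4] for equal costs on $SO_3$, Billig [3] for times of both signs, and Kumar et al. [6] for the related Dubins problem on the sphere.

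We keep the number of factors fixed, but let each exponent range over the whole cone spanned by $X$ and $Y$. The Lagrange multiplier then traces a chain of circular arcs, and the middle arcs share one chord. The position of their centroids relative to this chord gives the possible controls, the periodicity, the relation between the times and the lower bounds on the times, all in one step. The lower bounds limit the number of factors, which proves existence. Neither the computations and limit argument of [2] nor measurable controls are needed. Apart from calculus, we use only the multiplier rule in $\mathbb R^d$.

Several ingredients are borrowed. Convexification of the controls, minimization at fixed length, the symmetric product in Lemma 1.1 and the device of moving the central factor $\exp(\pi Y)$ all occur in [2]. Switching times are read from circular arcs of the multiplier in [3] and [4]. Lemma 1.2 is an elementary instance of the averaged gradient condition of Bourdin and Trélat [5] for sampled-data controls. Our contribution is the centroid argument of Proposition 2.1, which shows that this averaged condition is enough.

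## 1. Words with controls in a cone.

We identify $SU_2$ with the unit quaternions and $su_2$ with the Euclidean space having orthonormal basis $i,j,k$. For a unit vector $C\in su_2$ we have $\exp(tC)=\cos t+C\sin t$, and conjugation by this element rotates $su_2$ about $C$ through the angle $2t$. In particular, $\exp(\pi C)=-1$. After a rotation,
$$X=i,\qquad Y=i\cos\alpha+j\sin\alpha,\qquad 0<\alpha<\pi .$$
Put $c=\cos\alpha$. Throughout the paper we assume
$$0\le\kappa\le1,\qquad\text{and}\quad c\le0\ \text{ if }\ \kappa=0. \tag{1.1}$$
The second condition loses nothing: when $\kappa=0$, periodicity of $\exp(tY)$ shows that the problem is unchanged on replacing $Y$ by $-Y$.

Let $P$ be the plane spanned by $X$ and $Y$, and let $K=\{aX+bY\mid a,b\ge0\}$. Define a linear function on $P$ by $\ell(aX+bY)=a+\kappa b$. Taking scalar products with $X$ and $Y$, one checks that
$$\ell(A)=(w,A),\qquad\text{where}\quad w=\frac{W}{\sin^2\alpha},\quad W=(1-\kappa c)X+(\kappa-c)Y .$$
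Note that $W\in K$ exactly when $\kappa\ge c$. A unit vector $C=aX+bY\in K$ has $a+b\ge1$, so
$$\ell(C)\ge\kappa=\ell(Y). \tag{1.2}$$

A *word* of length $n\ge0$ is an expression $\exp(A_1)\cdots\exp(A_n)$ with $A_r\in K$. Its *cost* is $\sum\ell(A_r)$. For $A_r\ne0$ we write $A_r=t_rC_r$, with *time* $t_r=|A_r|$ and *control* $C_r$. The times with $1<r<n$ are the *middle* times.

A word is *admissible* if all its controls are $X$ or $Y$. It is *reduced* if no $A_r$ is zero and adjacent controls are distinct. It is *optimal* if no word with the same product is cheaper, and a word of length $n$ is *$n$-optimal* if no word of length $n$ with the same product is cheaper. Unlike in [2], the competing words need not be admissible. Consecutive factors of an optimal word again form an optimal word.

**Lemma 1.1.** *Every $g\in SU_2$ is the product of an admissible word. The infimum $T(g)$ of the costs of admissible words for $g$ equals the infimum of the costs of all words for $g$.*

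**Proof.** By periodicity, the products of admissible words form a subgroup. It contains the one-parameter subgroups of $X$, $Y$ and
$$\exp(\pi X/4)\,Y\exp(-\pi X/4)=i\cos\alpha+k\sin\alpha .$$
These three vectors are a basis of $su_2$. So the subgroup is open by the inverse function theorem, and it is all of $SU_2$ by connectedness.

For the second claim, let $A=aX+bY$ with $a,b>0$. It suffices to write $\exp(A)$ as an admissible word with cost arbitrarily close to $\ell(A)$. The map
$$\sigma(u,v)=\exp(uX/2)\exp(vY)\exp(uX/2)=e^{ui}(\cos v+ic\sin v)+j\sin\alpha\sin v$$
takes values in the 2-sphere $SU_2\cap\operatorname{span}(1,i,j)$, which also contains the curve $\exp(sA)$. Its differential at the origin is $(u,v)\mapsto uX+vY$, so it is a local diffeomorphism to that sphere. Hence, for small $s$,
$$\exp(sA)=\sigma\big(as+o(s),\ bs+o(s)\big).$$
Put $s=1/N$ and take the $N$-th power. For large $N$ this gives an admissible word for $\exp(A)$, with cost tending to $a+\kappa b$. $\square$

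We use the Lagrange multiplier rule in the form of Fritz John [7]:

*Let $f:\mathbb R^d\to\mathbb R$ and $\Phi:\mathbb R^d\to\mathbb R^3$ be continuously differentiable, and let $x$ be a local minimum of $f$ on the set $\{x_1,\dots,x_d\ge0,\ \Phi=0\}$. Then there are $\lambda\ge0$ and $p\in\mathbb R^3$, not both zero, such that each partial derivative of $(p,\Phi)-\lambda f$ at $x$ is nonpositive, and is zero if the corresponding coordinate of $x$ is positive.*

Given a word and a vector $p_0\in su_2$, define successively
$$\gamma_r(s)=\exp(-sA_r)\,p_{r-1}\exp(sA_r)\quad(0\le s\le1),\qquad p_r=\gamma_r(1),\qquad m_r=\int_0^1\gamma_r(s)\,ds .$$
Thus $\gamma_r$ is the arc traced by $p_{r-1}$ as it turns about $C_r$ through the angle $2t_r$, and $m_r$ is its centroid. The arc may reduce to a point.

**Lemma 1.2.** *For an $n$-optimal word there are $\lambda\ge0$ and $p_0\in su_2$, not both zero, such that for every $r$*
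$$(m_r-\lambda w,\,B)\le0\quad\text{for all }B\in K,\qquad (m_r-\lambda w,\,A_r)=0. \tag{1.3}$$

**Proof.** Let $g$ be the product of the word. Use the coefficients of $A_1,\dots,A_n$ in the basis $X,Y$ as coordinates. Apply the multiplier rule, with $p_0=p$, to the cost $f$ and to
$$\Phi=\operatorname{Im}\big(\exp(A_1)\cdots\exp(A_n)\,g^{-1}\big).$$
Near the given word, $\Phi=0$ means exactly that the product is $g$. The standard formula
$$\frac{d}{d\epsilon}\Big|_{\epsilon=0}\exp(A+\epsilon B)=\Big(\int_0^1\exp(sA)B\exp(-sA)\,ds\Big)\exp(A)$$
and the invariance of the scalar product under conjugation show that the derivative of $(p_0,\Phi)$ with respect to $A_r$, in the direction $B$, is $(m_r,B)$. The corresponding derivative of $f$ is $(w,B)$. This gives (1.3). $\square$

## 2. The structure of optimal words.

In a reduced word of length $n$, we call the indices $1<r<n$ *inner*. If the word is optimal, we also count an end index as inner when its control is neither $X$ nor $Y$.

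**Proposition 2.1.** *Suppose that a reduced $n$-optimal word has $t_r<\pi$ for all inner $r$. Then one of the following holds.*

*(i) There is exactly one inner index, and its control is $W/|W|$.*

*(ii) Each factor with an inner index is $\exp(t_xX)$ or $\exp(t_yY)$, where $t_x,t_y\in(0,\pi)$ are given, for a single $\mu\ge0$, by*
$$\cot t_x=\mu(c-\kappa),\qquad \cot t_y=\mu(\kappa c-1). \tag{2.1}$$

**Proof.** We may assume that there is an inner index. Take $\lambda$ and $p_0$ from Lemma 1.2. If the word is optimal, apply the lemma after attaching a factor $\exp(0)$ at each end, so that in addition
$$(p_0-\lambda w,B)\le0,\qquad(p_n-\lambda w,B)\le0\qquad\text{for all }B\in K. \tag{2.2}$$

We first show that every arc with an inner index has both endpoints on the line $L=\lambda w+\mathbb Rk$. The function $(\gamma_r(s),C_r)$ is constant, so by (1.3) it equals $(\lambda w,C_r)$. Thus $\gamma_r$ lies in the plane $\Pi_r$ through $\lambda w$ perpendicular to $C_r$. Adjacent controls span $P$, so $p_r\in\Pi_r\cap\Pi_{r+1}=L$ for $0<r<n$. If the index $1$ is inner, then the linear function $B\mapsto(p_0-\lambda w,B)$ is nonpositive on $K$ by (2.2) and vanishes at the interior point $C_1$. It therefore vanishes on $P$, that is, $p_0\in L$. The same applies to $p_n$ if the index $n$ is inner.

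All the $p_r$ have the same length. Hence these endpoints are among the points $\lambda w\pm zk$, for one $z\ge0$. A rotation through $2t_r\in(0,2\pi)$ fixes only the points of its axis, and we apply this in two cases.

Suppose $z=0$. Then $\lambda\neq0$, since otherwise $p_0=0$ as well. Each arc with an inner index begins and ends at $\lambda w$, so its control is parallel to $w$. As $(w,C_r)\ge0$, that control is $W/|W|$. The inner indices are consecutive and adjacent controls differ, so (i) holds.

Suppose $z>0$, and let $r$ be inner. The points $\lambda w\pm zk$ are off the axis $\mathbb RC_r$, so $\gamma_r$ goes from one of them to the other. Let $O\in\mathbb RC_r$ be its centre and $\rho>0$ its radius. Since its chord is parallel to $k$, the arc is
$$O+\rho(\nu\cos\theta+k\sin\theta),\qquad |\theta|\le t_r,$$
for a unit vector $\nu\in P$ perpendicular to $C_r$. Its endpoints and its centroid give
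$$\lambda w=O+\rho\cos t_r\;\nu,\qquad z=\rho\sin t_r,\qquad m_r-\lambda w=\rho\Big(\frac{\sin t_r}{t_r}-\cos t_r\Big)\nu. \tag{2.3}$$
The last coefficient is positive, because $\cos\theta>\cos t_r$ for $|\theta|<t_r$. So (1.3) says that $(\nu,B)\le0$ on $K$. As $(\nu,C_r)=0$, the control $C_r$ lies on an edge of $K$ and $\nu$ is the outward normal there:
$$C_r=X,\quad\nu=\frac{cX-Y}{\sin\alpha},\qquad\text{or}\qquad C_r=Y,\quad\nu=\frac{cY-X}{\sin\alpha}.$$
Finally, $(O,\nu)=0$, so (2.3) gives $z\cot t_r=(\lambda w,\nu)=\lambda\ell(\nu)$. This is (2.1) with $\mu=\lambda/(z\sin\alpha)$. $\square$

Since $\kappa c<1$, formula (2.1) implies
$$t_y\ge\frac\pi2,\qquad t_x\ge\frac\pi2\ \text{ if }\kappa\ge c,\qquad t_x\le\frac\pi2\ \text{ if }\kappa\le c. \tag{2.4}$$
Eliminating $\mu$, we also get
$$(1-\kappa c)\sin t_y\cos t_x=(\kappa-c)\cos t_y\sin t_x . \tag{2.5}$$
This is the relation $\tan t_y/\tan t_x=(\kappa-c)/(1-\kappa c)$ of [2], with denominators cleared so that it also makes sense at $\pi/2$.

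We say that a reduced word satisfies the *$\pi$-condition* if all its times are less than $\pi$, except possibly $t_1$ when $C_1=Y$. The *strong $\pi$-condition* requires in addition that $t_1\le\pi$ if $n>1$. These imply the conditions with the same names in [2], where the strong one likewise concerns words of length $n>1$ (Corollary 2.7 there).

**Theorem 2.2.** *Assume (1.1). Every $g\in SU_2$ is the product of a reduced word of cost $T(g)$ that satisfies the $\pi$-condition and is of one of the following types.*

*(a) The word is admissible, its middle $X$-times all equal $t_x$, and its middle $Y$-times all equal $t_y$, where $t_x,t_y\in(0,\pi)$ satisfy (2.1) for some $\mu\ge0$. If $\kappa>c$, it satisfies the strong $\pi$-condition.*

*(b) We have $\kappa\ge c$, and the word is obtained by omitting the factors with zero time from*
$$\exp(s_1C')\exp(s_2W)\exp(s_3C''),\qquad C',C''\in\{X,Y\},\quad s_1,s_2,s_3\ge0. \tag{2.6}$$

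**Proof.** We begin with existence. Consider the decompositions
$$g=\exp(\epsilon\pi Y)\,U,\qquad\epsilon\in\{0,1\}, \tag{2.7}$$
where $U$ is a word of length at most $n$. By Lemma 1.1 they exist for all $n$ from some $n_0$ on. Let $T_n$ be the infimum of their total costs.

If a time in $U$ is at least $\pi$, subtract $\pi$ from it and replace $\epsilon$ by $1-\epsilon$. This preserves the product and the length of $U$, and by (1.2) it does not raise the cost. We may therefore restrict to $|A_r|\le\pi$, and $T_n$ is attained by compactness. Choose a minimizer for which the length $q$ of $U$ is least, and make all times in $U$ less than $\pi$ by the same operation. Then $U$ is reduced and $q$-optimal.

If $q\ge4$, then $U$ falls under case (ii) of Proposition 2.1. By (2.4), two adjacent middle factors cost $t_x+\kappa t_y\ge\delta$, where $\delta=\pi/2$ if $\kappa\ge c$ and $\delta=\kappa\pi/2$ if $\kappa<c$. By (1.1), $\delta>0$. Therefore
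$$\delta\,\lfloor(q-2)/2\rfloor\le T_n\le T_{n_0},$$
so $q\le N$ for some $N\ge n_0$ independent of $n$. It follows that $T_n=T_N$ for all $n\ge N$.

Every word for $g$ occurs in (2.7) with $\epsilon=0$ and $n$ large. Thus the minimizer chosen for $n=N$ is optimal, and its cost is $T(g)$ by Lemma 1.1. Delete its first factor if $\epsilon=0$. If $\epsilon=1$ and $U$ begins with the control $Y$, merge the first two factors. The result is a reduced optimal word satisfying the $\pi$-condition.

All its inner times are less than $\pi$, so Proposition 2.1 applies. By definition, the controls whose indices are not inner are $X$ or $Y$. Hence case (i) gives $W\in K$ and type (b), while case (ii) gives type (a), apart from the strong $\pi$-condition.

To check that condition, suppose that $\kappa>c$ and that the word is admissible, has at least two factors, and has $t_1>\pi$. Then $C_1=Y$ and $C_2=X$. For $0<\tau<\min(t_2,\pi/2)$ we have, at equal cost,
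$$\exp(t_1Y)\exp(t_2X)=\exp((t_1-\pi)Y)\exp(\tau X)\exp(\pi Y)\exp((t_2-\tau)X).$$
The first three factors on the right form a reduced optimal word whose only inner factor is $\exp(\tau X)$. This contradicts Proposition 2.1: case (i) fails because $X$ is not parallel to $W$, and case (ii) fails by (2.4). $\square$

We now recover Theorems 2.8, 2.11, 2.12 and 2.13 of [2], in that order.

**Corollary 2.3.** *For every $g\in SU_2$, the infimum $T(g)$ is attained as follows.*

*(1) If $c<\kappa\le1$, it is attained on one of two kinds of words. The first is a reduced admissible word satisfying the strong $\pi$-condition, whose middle times alternate between $t_x,t_y\in[\pi/2,\pi)$ related by (2.5). The second is a word (2.6), in which $\exp(s_2W)$ costs $(\kappa^2-2\kappa c+1)s_2$.*

*(2) If $0<\kappa<c$, it is attained on a reduced admissible word satisfying the $\pi$-condition, whose middle times alternate between $t_x\in(0,\pi/2]$ and $t_y\in[\pi/2,\pi)$ related by (2.5).*

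*(3) If $\kappa=c>0$, it is attained on a reduced admissible word satisfying the $\pi$-condition, whose middle $Y$-times have a common value in $[\pi/2,\pi)$. If the length is at least $4$, the middle $X$-times equal $\pi/2$.*

*(4) If $\kappa=c=0$, it is attained on an admissible word of length at most $3$.*

**Proof.** Parts (1) and (2) follow from Theorem 2.2, (2.4), (2.5) and $\ell(W)=\kappa^2-2\kappa c+1$.

If $\kappa=c$, then $W$ is a positive multiple of $X$. A word of type (b) is then admissible, has length at most $3$ and has no middle $Y$-time. In type (a) we have $t_x=\pi/2$. This proves (3).

In (4), a word of type (a) and length at least $4$ contains $\exp(\pi X/2)$ and another $X$-factor, so it costs more than $\pi/2$. On the other hand, $X=i$ and $Y=j$, and the Euler products
$$\exp(aY)\exp(tX)\exp(bY)=\cos t\;e^{(a+b)j}+\sin t\;e^{(a-b)j}\,i,\qquad a,b\ge0,\quad0\le t\le\frac\pi2,$$
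exhaust the unit quaternions. Thus $T(g)\le\pi/2$, and the word given by Theorem 2.2 has length at most $3$. $\square$
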